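# Replacing All but Two Real Quantifier Blocks by Boolean Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decision problems that arise when invariants of polynomial programs are sought in template domains. They are sentences over the reals with a fixed number of quantifier blocks. For affine programs, Gawlitza and Monniaux obtain an upper bound by guessing a finite strategy in place of a real-valued invariant. We show that polynomially many guessed bits can also replace a block of real quantifiers in non-linear arithmetic, provided that at least two blocks remain: $\Sigma_{k+1}\mathbb R=\mathrm{NP}^{\Sigma_k\mathbb R}$ for every $k\ge2$. The real polynomial hierarchy is therefore the ordinary polynomial hierarchy relative to one problem of program analysis: deciding whether some linear template proves a point of a polynomial program unreachable. Combined with a recent preprint of OpenAI on two blocks, this places the entire real polynomial hierarchy in one fixed level of the counting hierarchy. The case $k=1$ remains open.

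## 1 Introduction

**Motivation.** A template analysis looks for an inductive invariant $Tx\le d$, where the matrix $T$ is given and the bounds $d$ are unknown [4]. Questions about such an analysis are sentences of real arithmetic. That it proves a safety property is an $\exists\forall$ sentence, and so is the existence of a template for which it does. That one template works for all values of the symbolic constants of a program is an $\exists\forall\exists\forall$ sentence. The general tool for such questions is quantifier elimination [2].

For affine programs and a given template, Gawlitza and Monniaux [1] avoid this tool. They describe the least invariant by a *strategy*, which is a polynomial number of Boolean choices, and check it with an SMT solver. This places abstract reachability in $\Pi^p_2$. They suggest carrying their ideas over to non-linear templates.

In non-linear arithmetic it is unclear what should be guessed. A witness can be an algebraic point of exponential degree. Even when rational witnesses exist, all of them may need exponentially many digits. Each further block of real quantifiers might thus bring a difficulty that no Boolean search captures. We show that this does not happen beyond the second block.

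**Our Contribution.** Let $\Sigma_k\mathbb R$ be the class of problems that reduce to the truth of real sentences with $k$ quantifier blocks, the first one existential. Let RPH be the union of these classes.

- Our main result is that $\Sigma_{k+1}\mathbb R=\mathrm{NP}^{\Sigma_k\mathbb R}$ for every $k\ge2$ (Theorem 10). The machine on the right is an ordinary Turing machine, whose guesses and queries are bit strings. Hence $\mathrm{RPH}=\mathrm{PH}^{\Sigma_2\mathbb R}$.
- The remaining oracle can take two simple forms. The search for a template for a polynomial program is $\Sigma_2\mathbb R$-complete, even for one linear row and one loop (Theorem 2). So is deciding whether two existential formulas with *one* free variable define different sets, even if both sets are finite (Theorem 7).
- If $\Sigma_k\mathbb R$ is closed under complement for some $k\ge2$, then RPH collapses to it. Using the theorem of [11], we also find that RPH lies in a fixed level of the counting hierarchy (Corollary 11). No other result here depends on [11].

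We do not prove the case $k=1$, which would leave only quantifier-free SMT queries. We also leave open whether abstract reachability for polynomial programs is $\Pi_2\mathbb R$-hard when the template is given.

**Related Work.**

*Template Invariants.* Colón, Sankaranarayanan and Sipma [3] reduce the search for linear invariants to non-linear constraint solving. Monniaux [2] computes least template invariants by quantifier elimination. Without a bound on the number of rows, the existence of a polyhedral invariant is undecidable [5]. Our lower bound borrows from [5] the use of tangents to a parabola.

*The Real Polynomial Hierarchy.* For linear real arithmetic, bounded alternation yields the ordinary polynomial hierarchy [6]. The non-linear classes were studied by Bürgisser and Cucker [7] and by Schaefer and Štefankovič [8]. All of them lie in PSPACE [9]. OpenAI [11] improved this to the counting hierarchy for two blocks. For three or more blocks we know of no earlier bound below PSPACE, and of no characterization by Boolean oracles.

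*Techniques.* Lemma 3 is a variant of the theorem in [8] that quantifiers may be bounded; we include a proof. Section 5 is a critical point method. It uses a multi-valued form of the conservative fields of Bolte and Pauwels [13], and Lemma 5 is in the spirit of [14]. Replacing generic points by rapidly growing sequences is a standard device [15]. Section 6 plays the role of the isolation lemma of Valiant and Vazirani [16], and refines the halving argument for witness sets [17].

## 2 Basics

**Notations.** Formulas are built from inequalities between terms over $0,1,+,-,\times$. A $\Sigma_k$ formula is a prenex formula with $k$ alternating, possibly empty, blocks, starting with $\exists$. We call $\Sigma_1$ formulas *existential*. The class $\Sigma_k\mathbb R$ consists of the languages that are polynomial-time many-one reducible to the true $\Sigma_k$ sentences over $\mathbb R$. Their complements form $\Pi_k\mathbb R$. The number of blocks is always a constant, and polynomial bounds may depend on it.

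We use the following properties of semi-algebraic sets [20]:

- A subset of the line is finite or contains an interval.
- The finite members of a semi-algebraic family have bounded size.
- Witnesses can be chosen semi-algebraically.
- Semi-algebraic functions are $C^1$ outside a closed semi-algebraic set of lower dimension.

**Quantifier Elimination.** For each $k$ there is a polynomial $P$ with the following property [9], [10, Theorem 14.16]. A formula of length $N$ with at most $k$ blocks is equivalent, over every real closed field, to a quantifier-free formula with at most $2^{P(N)}$ integer polynomials, whose degrees and coefficient lengths are at most $2^{P(N)}$.

A *scale* is a tuple $r_0,\dots,r_s$ in a real closed extension of $\mathbb R$ such that $r_0$ exceeds all reals and each $r_{i+1}$ exceeds all powers of $r_i$.

**Lemma 1.** *Fix $k$. For a formula $\psi$ with at most $k$ blocks, one can compute in polynomial time a number $q$, in unary, with the following properties.*

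1. *If $\psi$ defines a finite set $K\subseteq\mathbb R$, then $|K|\le2^q$. All non-zero elements of $K$, and all non-zero differences of elements, have absolute value in $[2^{-2^q},2^{2^q}]$.*
2. *Let $\psi$ have $s+1$ free variables, let $e\ge q$, and put $R_i=2^{2^{e(i+1)}}$. Then $\psi$ has the same truth value at $(R_0,\dots,R_s)$ as at any scale. If $\psi$ defines a set with empty interior, it is false at $(R_0,\dots,R_s)$.*

*Proof.* Eliminate the quantifiers. A finite set $K$ consists of roots of the product of the non-zero polynomials obtained. The usual bounds on roots and their separation [10] give the first statement.

Put $E=2^e$. At $R$, a monomial with exponents $\alpha_i$ has the value $2^{\sum_i\alpha_iE^{i+1}}$. Choose $q$ so that $E$ exceeds all degrees and $2^E$ exceeds the sum of the absolute coefficients of each polynomial. Each non-zero polynomial then has at $R$ the sign of its lexicographically leading coefficient, as it does at a scale. In particular none vanishes at $R$, so the truth value of $\psi$ is constant near $R$. ∎

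**Polynomial Programs.** As in [1], a program is a finite graph with a start point, whose edges carry loop-free statements over real variables $x\in\mathbb R^n$. We build statements from polynomial assignments, non-deterministic assignments $x_i:={?}$ and quantifier-free guards, using sequencing and choice. The translation of [1] turns a statement into an existential formula for its transition relation. Conversely, every existential relation is realized by a statement with auxiliary variables.

A template $T\in\mathbb R^{m\times n}$ *proves a point unreachable* if its least inductive invariant is empty at that point. Equivalently, there are bounds $d[u]\in(\mathbb R\cup\{\pm\infty\})^m$, one vector for each point $u$, such that the sets $\{x\mid Tx\le d[u]\}$ equal $\mathbb R^n$ at the start, are closed under all edges, and are empty at the given point.

*Template search* (TS) is the following problem: given a program, a point, and $m$ in unary, does some template with $m$ rows prove the point unreachable?

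**Games.** A *circuit* is a straight-line program with constants $0,1,\frac12$ and gates $+,-,\times,\max$. It can express $\min$, and it computes a locally Lipschitz semi-algebraic function. The numbers $R_i$ and $1/R_i$ of Lemma 1 have circuits of size $O(e(i+1))$. Gate values are uniquely determined, so circuits can be used inside formulas by adding their gates to the innermost block.

A *game with $k$ rounds* is a circuit $f(x_1,\dots,x_k)$ in which each block $x_j$ ranges over a cube $[-1,1]^{n_j}$. We put
$$g(x_1)=\min_{x_2}\max_{x_3}\cdots f(x_1,\dots,x_k).$$
The *value* of the game is $\max_{x_1}g(x_1)$. A first move $x_1$ is *winning* if $g(x_1)>0$. All optima are attained. Hence "the value is positive" is a $\Sigma_k$ sentence, and for $k\ge2$ the condition $g(x_1)\le0$ is a $\Sigma_{k-1}$ formula.

**Example.** Let $f(x,y)=\delta-(2x^2-1)y$ with $\delta=2^{-2^n}$. This circuit has size $O(n)$, and $g(x)=\delta-|2x^2-1|$. The value is positive. But a winning rational move $a/b$ satisfies $b^2>1/\delta$, so it cannot be guessed digit by digit in polynomial time.

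## 3 A Lower Bound on the Complexity

We first identify the problem that will serve as our oracle.

**Theorem 2.** *Template search is $\Sigma_2\mathbb R$-complete. It is hard already for $m=1$ and programs with one loop.*

*Proof.* For membership, quantify $T$ and $d$ existentially, with flags for infinite bounds, and state inductiveness universally.

For hardness, consider a sentence $\exists a\in\mathbb R_{\ge0}^n\,\forall y\,\varphi(a,y)$. The sign restriction is harmless, since every real is a difference of non-negative reals. Our program has a start point, a loop head and an error point. Its states are the coefficient vectors of affine functions $\ell(U,W)$, where $U,W\in\mathbb R^n$. Its three edges act as follows.

- The initial edge produces any constant $\alpha\le0$, any function $-U_i$, and any function $2sU_i-s^2-W_i$ with $s\in\mathbb R$.
- The loop edge replaces $U_i-s$ by $W_i-s^2$, for any $i$ and $s\ge0$.
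- The error edge is enabled for the constants $\alpha>0$, and for the functions $\ell_a=\sum_i(W_i-2a_iU_i+a_i^2)$ such that $\exists y\,\neg\varphi(a,y)$.

Auxiliary variables are set to zero on entering the loop head and are required to be zero on leaving it. Their template coefficients are therefore irrelevant.

Consider an invariant with one row that excludes the error. It contains the constants $\alpha\le0$ and no positive constant. Its bound is thus $0$, and its coefficient for the constant term is positive. After scaling, it has the form $\{\ell\mid\ell(u,w)\le0\}$ for some $u,w\in\mathbb R^n$.

Such a set contains the initial states iff $u_i\ge0$ and $w_i\ge u_i^2$ for all $i$. Given this, it is closed under the loop iff $w_i=u_i^2$ for all $i$; for necessity, take $s=u_i$. Then $\ell_a(u,w)=\|u-a\|^2$, so the set contains $\ell_a$ only for $a=u$. It therefore excludes the error iff $\forall y\,\varphi(u,y)$. ∎

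## 4 Turning Sentences into Games

Witnesses can be isolated, and the answers to them can be unbounded. We remove both difficulties without adding a block. The idea is that each move is followed by a range of magnitudes, chosen by the opponent, at which the rest of the play is evaluated.

**Lemma 3** (cf. [8]). *Fix $k\ge1$. A $\Sigma_k$ sentence can be transformed in polynomial time into a game with $k$ rounds whose value is positive iff the sentence is true.*

*Proof.* Write the sentence as $Q_1x_1\cdots Q_kx_k\,\varphi$. We may assume that each block has $n$ variables and that $\varphi$ is built from atoms $p>0$ by $\wedge,\vee,\neg$. Let $\varphi_j(x_1,\dots,x_j)$ be the formula that remains after deleting the first $j$ blocks.

A *window* is an interval $[a,b]$ of integers. Build a tree of windows of depth $k$ with root $[0,s]$. Each leaf has three elements, and each inner window $[a,b]$ has $n+1$ children that partition $[a+1,b]$. Then $s=O((n+1)^k)$.

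For parameters $r_0,\dots,r_s$ and a window $W=[a,b]$ at depth $j$, we define $g_W(x_1,\dots,x_j)$. At a leaf, we take $\varphi$, replace each atom $p>0$ by $r_{a+1}p-1$, and replace $\wedge,\vee,\neg$ by $\min,\max,-$. At an inner window we put
$$g_W=\max_{\|x_{j+1}\|_\infty\le r_a}\ \min_{W'}g_{W'}\quad\text{if }Q_{j+1}=\exists,\qquad g_W=\min_{\|x_{j+1}\|_\infty\le r_a}\ \max_{W'}g_{W'}\quad\text{if }Q_{j+1}=\forall,$$
where $W'$ ranges over the children of $W$.

Let $r$ be a scale in a field $\mathbb F$. Call $\tilde x$ *$W$-close* to $x$ if $\|\tilde x-x\|_\infty<1/r_b$ and the coordinates of $x$ lie in a real closed subfield $\Bbbk\subseteq\mathbb F$ all of whose elements are smaller than $r_a$.

*Claim.* If $\tilde x$ is $W$-close to $x$, then $g_W(\tilde x)>0$ when $\varphi_j(x)$ is true, and $g_W(\tilde x)<0$ when it is false.

By model completeness, it does not matter in which real closed field $\varphi_j(x)$ is evaluated. We prove the claim from the leaves upwards.

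At a leaf, each polynomial $p$ has a Lipschitz constant in $\Bbbk$ on the unit cube around $x$. So $|p(\tilde x)-p(x)|<r_a/r_b<1/r_{a+1}$. Moreover $p(x)\in\Bbbk$, so either $p(x)\le0$ or $p(x)>1/r_a$. Thus $r_{a+1}p(\tilde x)-1$ is negative in the first case and positive in the second.

At an inner window we may assume $Q_{j+1}=\exists$, by symmetry. If $\varphi_j(x)$ is true, it has a witness $y\in\Bbbk^n$. Then $(\tilde x,y)$ is $W'$-close to $(x,y)$ for every child $W'$, and so $g_W(\tilde x)>0$.

Now let $\varphi_j(x)$ be false, and take any $\tilde y\in\mathbb F^n$ with $\|\tilde y\|_\infty\le r_a$. Let $\mathbb K$ be the real closure of $\Bbbk(\tilde y)$ in $\mathbb F$. Some child $W'=[a',b']$ satisfies $\mathbb K\cap[r_{a'},r_{b'}]=\emptyset$. Otherwise $\mathbb K$ contains elements $u_0,\dots,u_n$ such that $u_0$ exceeds $\Bbbk$ and $u_{i+1}$ exceeds all powers of $u_i$. These would be algebraically independent over $\Bbbk$, whereas the transcendence degree is at most $n$.

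Since $2r_{a'}$ and $r_{a'}^2$ are below $r_{b'}$, the set $O=\{u\in\mathbb K\mid|u|<r_{a'}\}$ is a convex subring. It contains $\Bbbk$ and the coordinates of $\tilde y$. Its non-units have absolute value below $1/r_{b'}$. Extend $\Bbbk$ to a maximal subfield $\Bbbk'$ of $O$. Such a subfield is real closed, and every element of $O$ differs from one of its elements by a non-unit [18].

Hence $(\tilde x,\tilde y)$ is $W'$-close to $(x,y)$ for some $y$ over $\Bbbk'$. As $\varphi_{j+1}(x,y)$ is false, $g_{W'}(\tilde x,\tilde y)<0$. The maximum over $\tilde y$ is attained, so $g_W(\tilde x)<0$. This proves the claim.

At the root we take $\Bbbk=\mathbb R$. For a scale $r$, the sentence is thus true iff $g_{[0,s]}>0$.

To obtain a game, give each inner window $[a,b]$ its own copy of the block it optimizes, and write this copy as $r_a$ times a vector in $[-1,1]^n$. A finite minimum or maximum of functions of disjoint variables commutes with optimization over these variables. All copies at depth $j$ can therefore be chosen together in round $j+1$. This expresses $g_{[0,s]}$ as the value of a game with $k$ rounds, of polynomial size, with parameters $r$. By Lemma 1(2), we may replace the scale by numbers $R_i$ that have circuits of polynomial size. ∎

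## 5 Determining Finitely Many Candidates

We now construct a finite set that contains a winning move, if there is one. Its definition will be purely existential, however many rounds the game has. To achieve this we keep only the first-order optimality conditions of all rounds.

**Generalized Gradients.** For a locally Lipschitz function $h$, Clarke's generalized gradient $\partial h(x)$ is the convex hull of the limits of $\nabla h(x_j)$ for $x_j\to x$. We use three facts from [12, Chapter 2]:

- The points $x_j$ may be required to avoid any given null set.
- The graph of $\partial h$ is closed.
- If $\phi$ is $C^1$ near $x$ and $h-\phi$ has a local extremum at $x$, then $\nabla\phi(x)\in\partial h(x)$.

**Definition (Conservative Sets).** A semi-algebraic set $\Lambda$ of triples $(x,v,p)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ is *conservative* if every semi-algebraic map $t\mapsto(x,v,p)$ from an interval into $\Lambda$ satisfies $v'=p\cdot x'$ for all but finitely many $t$. It *covers* $h$ if $(x,h(x),p)\in\Lambda$ whenever $p\in\partial h(x)$.

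We use two operations. The first takes convex hulls in $p$:
$$\operatorname{conv}\Lambda=\Big\{\Big(x,v,\sum_{i=0}^n\lambda_ip_i\Big)\ \Big|\ (x,v,p_i)\in\Lambda,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
By Carathéodory's theorem, $n+1$ terms suffice. The second removes a block $y$:
$$\operatorname{red}\Lambda=\{(x,v,p)\mid\exists y.\ ((x,y),v,(p,0))\in\Lambda\}.$$

Both operations preserve conservativity. To see this, choose the witnesses along a curve semi-algebraically. In the first case $v'=p_i\cdot x'$ for every $i$, and we average these equations. In the second case $v'=p\cdot x'+0\cdot y'$. Both operations also preserve existential definability, at the cost of a polynomial factor in length.

Let $\operatorname{cl}(y)$ be the vector with coordinates $\max(-1,\min(1,y_i))$.

**Lemma 4.** *Fix $k$. Let $f(x,y_2,\dots,y_k)$ be a circuit whose value is unchanged when any $y_j$ is replaced by $\operatorname{cl}(y_j)$. One can compute in polynomial time an existential formula for a conservative set that covers $x\mapsto\min_{y_2}\max_{y_3}\cdots f$.*

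*Proof.* We first cover $f$ itself, writing $z$ for all its arguments. As in [1], a *strategy* $\sigma$ selects one argument of each $\max$ gate. It turns $f$ into a polynomial $f_\sigma$. Let
$$\Lambda_0=\{(z,f_\sigma(z),\nabla f_\sigma(z))\mid z\text{ arbitrary},\ \sigma\text{ a strategy}\}.$$
This set has an existential formula of polynomial length, which quantifies $\sigma$ and the value and gradient of each gate. It is conservative, since along a semi-algebraic curve $\sigma$ can be chosen piecewise constant. Outside a null set, $f$ agrees locally with some $f_\sigma$. Each limit at $z$ of gradients taken there is therefore $\nabla f_\sigma(z)$ for some $\sigma$ with $f_\sigma(z)=f(z)$. So $\operatorname{conv}\Lambda_0$ covers $f$.

Next suppose that $\Lambda$ covers $h(x,y)$ and that $h(x,y)=h(x,\operatorname{cl}(y))$. Let $\bar h(x)$ be the maximum of $h(x,y)$ over $y$; a minimum is treated in the same way. We show that $\operatorname{conv}\operatorname{red}\Lambda$ covers $\bar h$.

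The function $\bar h$ is locally Lipschitz and semi-algebraic. Let $x_j\to x$ be points near which it is $C^1$, with $\nabla\bar h(x_j)\to p$. Choose maximizers $y_j$ in the unit cube. By passing to a subsequence we may assume $y_j\to y$. The function $h-\bar h$ has an unconstrained maximum at $(x_j,y_j)$, so $(\nabla\bar h(x_j),0)\in\partial h(x_j,y_j)$. In the limit, $(p,0)\in\partial h(x,y)$ and $h(x,y)=\bar h(x)$. Thus $(x,\bar h(x),p)\in\operatorname{red}\Lambda$. The convex hull of these vectors $p$ is $\partial\bar h(x)$.

We apply this step $k-1$ times. As $k$ is fixed, the length stays polynomial. ∎

A cover may contain many triples that are unrelated to optimal play. Conservativity keeps their number under control.

**Lemma 5.** *Let $\Lambda$ be conservative, and put $X(p)=\{x\mid\exists v.\ (x,v,p)\in\Lambda\}$. The set of $p$ for which $X(p)$ is infinite has empty interior.*

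*Proof.* Put $u=v-p\cdot x$. Along curves in $\Lambda$ we have $u'=-x\cdot p'$. For fixed $p$, only finitely many values of $u$ occur. Otherwise they contain an interval, and semi-algebraic choice gives a curve with $u'=1$ and $p'=0$. Their number is therefore bounded by some $J$ that is independent of $p$.

Suppose that $X(p)$ is infinite throughout an open box. Choose $J+1$ semi-algebraic maps $p\mapsto(x^i(p),v^i(p),p)\in\Lambda$ with pairwise distinct points $x^i(p)$. On a smaller box they are all $C^1$, and two of the corresponding functions $u^i$ coincide. But $x^i=-\nabla u^i$ there, so the two points coincide as well. This is a contradiction. ∎

**Lemma 6 (Candidates).** *Fix $k$. From a game with $k$ rounds one can compute in polynomial time an existential formula that defines a finite set $X$ of first moves. If the value of the game is positive, then $X$ contains a winning move.*

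*Proof.* Let the first block have $n\ge1$ variables, and let $V$ be the value. The number $V$ is definable with boundedly many blocks. By Lemma 1(1), we can compute a circuit for a number $\varepsilon=2^{-2^{q}}$ such that $V>0$ implies $V>3n\varepsilon$.

Apply Lemma 4 to the circuit $f(\operatorname{cl}(x),\operatorname{cl}(y_2),\dots,\operatorname{cl}(y_k))-\varepsilon\|x\|^2$. This gives a conservative set $\Lambda$ that covers
$$h(x)=g(\operatorname{cl}(x))-\varepsilon\|x\|^2.$$

The set $X(p)$ is infinite iff one of its coordinate projections contains an interval. This condition is a formula of polynomial length with three blocks. By Lemma 5, it defines a set with empty interior. The same holds after substituting $p_i=1/r_i$ with $r_i>0$. So Lemma 1(2) provides a circuit for a point $p\in(0,\varepsilon]^n$ at which $X(p)$ is finite. Put $X=\{\operatorname{cl}(x)\mid x\in X(p)\}$.

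Since $g$ is bounded on the cube, $h(x)-p\cdot x$ attains its maximum on $\mathbb R^n$ at some point $x^*$. Then $p\in\partial h(x^*)$, so $x^*\in X(p)$. Comparing $x^*$ with an optimal first move gives
$$g(\operatorname{cl}(x^*))\ \ge\ V-2n\varepsilon+\varepsilon\|x^*\|^2+p\cdot x^*\ \ge\ V-2n\varepsilon-\frac{\|p\|^2}{4\varepsilon}\ \ge\ V-3n\varepsilon.$$
If $V>0$, then $\operatorname{cl}(x^*)$ is winning. ∎

**Example (continued).** In our example, $g$ has kinks at $\pm1/\sqrt2$. There the answers $y=\pm1$ are both optimal and give the slopes $\pm2\sqrt2$. Every small $p$ lies between these slopes, even after the penalty $\varepsilon x^2$ is taken into account. The operation $\operatorname{conv}$ thus puts both points into $X$.

As a first consequence, a single variable carries the full difficulty of two blocks.

**Theorem 7.** *Deciding whether two existential formulas with one free variable define different sets is $\Sigma_2\mathbb R$-complete. It remains hard when both sets are finite.*

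*Proof.* Membership is clear. For hardness, turn a $\Sigma_2$ sentence into a game $f(x,y)$ by Lemma 3, and take $X$ from Lemma 6. The vectors $r$ for which $x\mapsto r\cdot x$ is not injective on $X$ form a finite union of hyperplanes, which has an existential definition. Lemma 1(2) gives a point $R$ outside this union. The sets
$$\{R\cdot x\mid x\in X\}\quad\text{and}\quad\{R\cdot x\mid x\in X,\ \exists y\in[-1,1]^{n_2}.\ f(x,y)\le0\}$$
differ iff $X$ contains a winning move. ∎

## 6 Naming a Candidate

There are only exponentially many candidates, but they can agree in exponentially many digits. We identify a candidate by the positions of the other candidates relative to it. Such a position is needed only as a floating-point number, whose mantissa and exponent are both short.

Let an existential formula $\kappa$ define a finite set $K\subseteq\mathbb R$, and take $q$ from Lemma 1. Call a number *short* if it has the form $j2^e$ with integers $|j|\le2^{2q+3}$ and $|e|\le2^q+q+3$. By repeated squaring, short numbers have circuits of size $O(q)$. For a closed interval $I$ with short endpoints, the *test* $\tau_I$ is the formula
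$$\tau_I(t)\ :\equiv\ \exists u.\ \kappa(u)\wedge u-t\in I.$$
It is existential and has polynomial length.

**Lemma 8 (Separation).** *Let $t,t'\in K$ be distinct. Some test holds for exactly one of them. Moreover, $t-t'$ lies in a closed interval with short endpoints whose length is less than $|t-t'|$.*

*Proof.* By symmetry, assume that $v=t'-t$ is positive. Let $\eta$ be the power of two with $2^{q+2}\eta\le v<2^{q+3}\eta$, and put $a=\lfloor v/\eta\rfloor$. The intervals
$$I_j=[\,ja\eta,\ j(a+1)\eta\,],\qquad j=0,\dots,2^q,$$
have short endpoints. They are pairwise disjoint because $j<a$. The interval $I_1$ contains $v$ and has length $\eta<v$. Together with $-I_1$, it gives the second statement.

Suppose that $t$ and $t'$ pass the same tests. Clearly $\tau_{I_0}(t)$ holds. If $\tau_{I_j}(t)$ holds, then so does $\tau_{I_j}(t')$. Since $v+I_j\subseteq I_{j+1}$, this gives $\tau_{I_{j+1}}(t)$. Hence $K$ meets $2^q+1$ disjoint intervals, which contradicts $|K|\le2^q$. ∎

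Repeatedly keeping the smaller side of a test isolates *some* element. We need a prescribed element, which may always lie on the larger side. In that case we switch to its nearest neighbour.

**Lemma 9 (Names).** *Let an existential formula of length $N$ define a finite set $X\subseteq\mathbb R^n$. Every point of $X$ is the unique solution of a $\Sigma_2$ formula whose length is bounded by a fixed polynomial in $N$.*

*Proof.* It suffices to name each coordinate within the corresponding projection $K$ of $X$.

A *class of rank $r$* is a subset $C\subseteq K$ with $|C|\le2^{q-r}$ that is described by the conjunction of $\kappa$ and $r$ tests or negated tests. We prove the following by downward induction on $r\le q$: each element $t$ of such a class has a name that is built by conjunction and existential quantification from at most $q-r+1$ class descriptions and at most $q-r$ interval constraints.

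If $C=\{t\}$, the description of $C$ is a name. This covers the case $r=q$. Otherwise let $t'$ be an element of $C\setminus\{t\}$ nearest to $t$. By Lemma 8, some test separates $t$ from $t'$. It splits $C$ into two parts. Let $C'$ be a part of size at most $|C|/2$. This is a class of rank $r+1$, and it contains $t$ or $t'$.

If $t\in C'$, the induction hypothesis names $t$. Otherwise it gives a name $\nu'$ for $t'$. Let $J$ be the interval from Lemma 8 that contains $t-t'$, and put
$$\nu(u)\ :\equiv\ u\in C\ \wedge\ \exists u'.\ \big(\nu'(u')\wedge u-u'\in J\big).$$
The point $t$ satisfies $\nu$. Every solution lies in $C$ at distance less than $|t-t'|$ from $t$. By the choice of $t'$, it equals $t$. This completes the induction.

Tests refer only to $\kappa$, never to a class or a name. So the name contains $O(q^2)$ copies of $\kappa$ and has polynomial length. Its universal quantifiers come only from negated tests, and no existential quantifier lies in their scope. It therefore has a $\Sigma_2$ prenex form. ∎

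## 7 An Upper Bound on the Complexity

We can now guess a name, just as [1] guesses a strategy.

**Theorem 10.** *For every $k\ge2$,*
$$\Sigma_{k+1}\mathbb R=\mathrm{NP}^{\Sigma_k\mathbb R}.$$
*Two non-adaptive oracle queries suffice.*

*Proof.* Consider a $\Sigma_{k+1}$ sentence. Lemma 3 turns it into a game with $k+1$ rounds, and Lemma 6 gives a finite set $X$ of first moves. The machine guesses a $\Sigma_2$ formula $\nu(x)$ within the length bound that Lemma 9 gives for $X$. It then asks about the two sentences
$$\exists x\in[-1,1]^{n_1}.\ \nu(x)\qquad\text{and}\qquad\exists x\in[-1,1]^{n_1}.\ \nu(x)\wedge g(x)\le0.$$
The condition $g(x)\le0$ is a $\Sigma_k$ formula and $k\ge2$, so both are $\Sigma_k$ sentences. The machine accepts iff the first is true and the second is false.

If it accepts, there is a winning move, and so the input sentence is true. Conversely, if the input sentence is true, then $X$ contains a winning move. Guessing a name of this move leads to acceptance.

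The reverse inclusion is routine. Since the oracle reduces to the truth of $\Sigma_k$ sentences, we may assume that all queries are such sentences, of length at most some polynomial $N$. There is a $\Sigma_k$ formula $U_N(b)$, computable in time polynomial in $N$, that has the truth value of the query coded by the bits $b$. To build it, pad each block to $N$ variables and evaluate the quantifier-free part by a straight-line program of arithmetic operations and sign tests, whose instructions are selected by $b$. The intermediate results are uniquely determined, so they can join the innermost block.

Now quantify existentially the bits of an accepting computation, including its queries and answers. Require $U_N(b)$ for each query answered positively, and $\neg U_N(b)$ for each query answered negatively. The result is a $\Sigma_{k+1}$ sentence of polynomial length. ∎

Let $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{j+1}\mathrm P=\mathrm{PP}^{\mathrm C_j\mathrm P}$ denote the levels of the counting hierarchy.

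**Corollary 11.**

1. *$\Sigma_{k+2}\mathbb R=(\Sigma^p_k)^{\mathrm{TS}}$ for all $k\ge1$. Hence $\mathrm{RPH}=\mathrm{PH}^{\mathrm{TS}}$. The same holds with the problem of Theorem 7 as the oracle.*
2. *$\mathrm{RPH}=\mathrm{PH}$ iff template search lies in $\mathrm{PH}$.*
3. *If $\Sigma_k\mathbb R=\Pi_k\mathbb R$ for some $k\ge2$, then $\mathrm{RPH}=\Sigma_k\mathbb R$.*
4. *If $\Sigma_2\mathbb R\subseteq\mathrm C_j\mathrm P$, then $\mathrm{RPH}\subseteq\mathrm C_{j+2}\mathrm P$.*

*Proof.* The first statement follows from Theorems 2, 7 and 10 by induction on $k$, and it implies the second.

Under the hypothesis of the third, a negative oracle answer can be confirmed by a positive answer to another query. The last step of the proof of Theorem 10 then yields a $\Sigma_k$ sentence. So $\mathrm{NP}^{\Sigma_k\mathbb R}=\Sigma_k\mathbb R$, and Theorem 10 carries this equality to all higher levels.

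The fourth follows from the first and from Toda's theorem, which gives $\mathrm{PH}^A\subseteq\mathrm P^{\mathrm{PP}^A}$ for every oracle $A$ [19]. ∎

The theorem of the preprint [11] is that $\Sigma_2\mathbb R\subseteq\mathrm C_j\mathrm P$ for some fixed $j$. With it, one level of the counting hierarchy decides real sentences with any fixed number of blocks, and this level does not depend on the number of blocks.

For the question from the introduction, whether one template with a given number of rows works for all values of the symbolic constants, Corollary 11 gives the bound $(\Sigma^p_2)^{\mathrm{TS}}$.

## 8 Conclusion

The replacement of real witnesses by Boolean choices, which underlies the $\Pi^p_2$ bound for affine programs, extends to non-linear arithmetic for all but the two innermost quantifier blocks. These two blocks are exactly as hard as finding a template for a polynomial program. Every further real block costs exactly one level of the ordinary polynomial hierarchy relative to that problem.

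It remains open whether $\Sigma_2\mathbb R=\mathrm{NP}^{\Sigma_1\mathbb R}$. Our proof needs $k\ge2$ only because names contain negated tests, so an existential version of Lemma 9 would settle this. The exact complexity of abstract reachability for polynomial programs with a given template is also open. It lies in $\Pi_2\mathbb R$, but the reduction of Section 3 depends on the template being unknown.
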